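\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\BB{\mathbb{B}}
\def\Ecal{\mathcal E}
\def\Fcal{\mathcal F}
\def\Mcal{\mathcal M}
\def\Ncal{\mathcal N}
\def\Pcal{\mathcal P}
\def\Scal{\mathcal S}
\def\Ucal{\mathcal U}
\def\Xcal{\mathcal X}
\def\Zcal{\mathcal Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On Sample Complexity of Equivariant Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equivariant imaging learns to reconstruct signals from the measurements of a single incomplete operator, without ground truth, by assuming that the signal distribution is invariant under a group. Existing theory describes when infinitely many samples identify the signals, and leaves open how many samples are needed. This paper determines the sample complexity, up to one logarithmic factor, for an $m\times n$ Gaussian operator. Above an explicit threshold on $m$, we show that for every invariant distribution on the unit ball, $N$ compressed samples reconstruct as accurately as the nearest neighbor method does with about $Nm/(n\log(nN))$ clean samples and all their augmented copies. The rate therefore depends on the dimension $d_s$ of the signal set modulo the group, even though the learner has no signal to augment. The minimax squared error is $(n/(mN))^{2/d_s}$ up to the logarithm, against $N^{-2/d_s}$ with ground truth, so the price of self-supervision is the compression ratio. Our main tool is a loss that reweights the augmentations subject to two semidefinite constraints. We also obtain Hausdorff recovery of the signal set and faster rates on smooth manifolds.
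\end{abstract}

\section{Introduction}

\subsection{Self-Supervised Learning from Incomplete Measurements}
In many imaging problems a signal $x\in\RR^n$ is seen only through $y\approx Ax$, where the operator $A$ has $m<n$ rows. Supervised methods learn a reconstruction map from clean signals, but in medical and scientific imaging clean signals may not exist. Measurements alone say nothing about the null space of $A$, unless the operator changes between samples \citep{bora2018} or the signals have further structure. Equivariant imaging \citep{chen2021} keeps one operator and assumes that the signals are invariant under a known group $G$, such as shifts or rotations.

The theory of this method has concentrated on infinite samples. \citet{tachella2023} give a necessary condition for identifying an invariant set from its whole image under $A$, and a sufficient condition for cyclic groups. They note that these results do not cover the sample complexity, and leave that question aside. \citet{sechaud2025} and \citet{walder2026} characterize the population minimizers of equivariant losses. The identification bounds of \citet{tachellajacques2023} concern several independent one-bit operators, and the monograph of \citet{tachella2026} examines finite samples through the example of Noise2Noise. Sample sizes are understood for recovering finitely many orbits at high noise \citep{bandeira2023}, which is a parametric problem. To our knowledge, no published work gives minimax rates for a nonparametric invariant model observed through one operator. How many measurements replace one clean signal? Does invariance still reduce the sample size when it is also needed to fill in the null space? This paper answers both questions.

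\subsection{Data Augmentation and Supervised Learning}
We first describe the results informally. Suppose that the signals fill a set $\Xcal$ of dimension $d=d_s+d_v$, where $d_v$ is the dimension of the orbits. Then $N$ clean samples approximate a new signal to within $N^{-1/d}$. A supervised learner can replace each sample by its orbit, and the error improves as
$$
N^{-1/d}\qquad\Rightarrow\qquad N^{-1/d_s}.
$$
For a finite group, augmentation instead multiplies the effective sample size by up to $|G|$. Gains of this kind are well established for fully observed data \citep{chen2020,wang2022,tahmasebi2023}.

\subsection{Incomplete Measurements Keep the Gain of Augmentation}
A self-supervised learner cannot take this step, since $Ax_i$ does not determine $Agx_i$. It can, however, augment a candidate signal $v$ and compare the result with the data through
\begin{equation}
\label{eq:loss0}
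\int_G\min_{1\le i\le N}\|Agv-y_i\|^2\,d\nu(g).
\end{equation}
The obvious choice of $\nu$ is the Haar measure. If the law of $Ax$ gives mass at most $br^d$ to every ball of radius $r$, then half of this mass is at distance at least $(2bN)^{-1/d}$ from the data. So the Haar average is at least of order $N^{-2/d}$ on average over true signals, and it does not show the gain of augmentation.

We let the candidate choose $\nu$. A true signal can put its weight on the few transformations at which its orbit passes close to a training signal. Without a constraint, a false candidate could do the same. We show that two semidefinite constraints on $\nu$ rule this out, and that about $(n/m)\log(nN)$ random transformations satisfy them. The resulting loss recovers $\Xcal$ in Hausdorff distance at the rate
$$
\left({n\over m}\cdot{\log (nN)\over N}\right)^{1/d_s}.
$$

\subsection{Impact on Downstream Reconstruction}
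The same loss leads to a reconstruction map. For each invariant distribution, its squared error is bounded by a constant times that of the augmented nearest neighbor method with about $Nm/(n\log(nN))$ clean samples. A lower bound shows that the factor $n/m$ cannot be avoided by any method, for any group and any operator. Up to the logarithm, removing the ground truth changes the minimax risk as
$$
\left({1\over N}\right)^{2/d_s}\qquad\Rightarrow\qquad\left({n\over m}\cdot{1\over N}\right)^{2/d_s}.
$$
These results are statistical. We do not claim that the reconstruction map can be computed efficiently.

\section{Model and Reconstruction Risk}
Throughout, $c$ and $C$ are positive universal constants that may change between lines. The universal constants $c_0$, $C_1$ and $C_2$ are fixed in this order in the proofs. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

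\subsection{An Invariant Model for Incomplete Measurements}
Let $G$ be a closed subgroup of $O(n)$, $n\ge3$, with Haar probability measure $dg$. Let $\mu$ be a $G$-invariant distribution on the unit ball $\BB\subset\RR^n$, and let $x_1,\ldots,x_N$ be independent draws from $\mu$, with $N\ge2$. The operator $A\in\RR^{m\times n}$ has independent $N(0,1/m)$ entries. It is drawn once, independently of the signals. The learner knows $G$ and $A$ and observes
$$
y_i=Ax_i+\epsilon_i,\qquad \|\epsilon_i\|\le\sigma,\qquad 1\le i\le N,
$$
where the noise is otherwise arbitrary. A test signal $x\sim\mu$, independent of all the above, is measured as $y=Ax+\epsilon$ with $\|\epsilon\|\le\sigma$. The risk of a learned map $\hat f$ is
$$
R(\hat f,\mu)=\EE\|\hat f(y)-x\|^2.
$$

Define the orbit distance $\rho(x,x')=\min_{g\in G}\|gx-x'\|$. We call $\{x:\rho(x,z)\le r\}$ the tube of radius $r$ centered at $z$. Let $\Pcal(d_s)$ be the class of invariant distributions on $\BB$ whose support can be covered by at most $r^{-d_s}$ tubes of radius $r$, for every $0<r\le1$. A constant factor in this covering bound can be absorbed by rescaling the signals.

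\subsection{Number of Measurements}
Three quantities determine how large $m$ must be. First, decompose $\CC^n$ into irreducible representations of $G$, where the $j$th type has dimension $n_j$ and multiplicity $k_j$, and put
$$
\kappa=\max_j k_j/n_j.
$$
\citet{tachella2023} show that $m\ge\kappa$ is necessary for identification. For cyclic shifts of a signal or of an image, $\kappa=1$. Second, let $\Ncal_G(t)$ be the smallest size of a $t$-net of $G$ in operator norm. It is at most $|G|$ when $G$ is finite. Third, for a compact set $\Xcal$ and $\tau\ge0$, let $H(\Xcal,\tau)$ be the smallest value of $\log|\Scal|$ over nonempty sets $\Scal$ of unit vectors with the following property: every $s\in\Xcal-\Xcal$ is within $(\|s\|+\tau)/n$ of a multiple of an element of $\Scal$. This is the usual entropy of normalized secants \citep{puy2017}, with an additive slack as in \citet{bora2017}.

\begin{assumption}
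\label{ap:main}
There are numbers $\tau\ge0$ and $H\ge1$, and a compact invariant set $\Xcal\subset\BB$, such that:
\begin{enumerate}
\item $\Xcal$ contains $x_1,\ldots,x_N$, and is either fixed or a function of these signals;
\item $H(\Xcal,\tau)\le H$ and $\log\Ncal_G(1/n)\le H$;
\item $C_1(\kappa+H\log^3n)\le m\le n$.
\end{enumerate}
\end{assumption}

The set $\Xcal$ is unknown to the learner. One choice is the support of $\mu$. If the support lies in a union of $K$ subspaces of dimension $d$, then $H(\Xcal,0)\le2\log K+2d\log(3n)$. If it is a compact $d$-dimensional manifold, then $H(\Xcal,0)$ is $O(d\log n)$ plus a term that depends on its dimension, volume and reach \citep{eftekhari2015}. In these cases $m$ can stay fixed as $N\to\infty$.

Another choice needs no assumption on the support. Take $\Xcal=Gx_1\cup\cdots\cup Gx_N$ and $\tau=1/N$. This set has a $\tau/(2n)$-net of size $N\Ncal_G(1/(2nN))$, and the normalized differences of the net points can serve as $\Scal$. Hence Assumption~\ref{ap:main} holds for every $\mu$ when
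\begin{equation}
\label{eq:range}
C_1\left(\kappa+2\log\left[N\Ncal_G\left({1\over2nN}\right)\right]\log^3n\right)\le m\le {n\over4}.
\end{equation}
For cyclic shifts, the left side is $O(\log(nN)\log^3n)$.

\section{Classical Supervised Method}
We begin with the benchmark. For a nonempty compact set $\Zcal$, define the decoder
$$
f_\Zcal(y)\in\mathop{\rm argmin}_{z\in\Zcal}\|Az-y\|.
$$
A learner with $M$ clean signals can take $\Zcal=Gx_1\cup\cdots\cup Gx_M$. Any rule that returns a point of this augmented training set has risk at least
$$
D_M(\mu)=\EE\min_{1\le i\le M}\rho(x,x_i)^2.
$$
The standard analysis of nearest neighbor distances \citep{kulkarni1995} bounds $D_M(\mu)$ and leads to the following rate.

\begin{theorem}
\label{thm:supervised}
Suppose that \eqref{eq:range} holds, $\sigma=0$ and $d_s\ge3$. With the infimum taken over all methods that observe $x_1,\ldots,x_N$,
$$
{1\over8}N^{-2/d_s}\le\inf_{\hat f}\sup_{\mu\in\Pcal(d_s)}R(\hat f,\mu)\le CN^{-2/d_s}.
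$$
\end{theorem}

The method behind Theorem~\ref{thm:supervised} applies the group to every training signal. Can this rate be kept when none of them is observed?

\section{Learning from Reweighted Augmentations}
We call a probability measure $\nu$ on $G$ \emph{admissible} if
\begin{align}
&\int\langle g,B\rangle^2d\nu(g)\le c_0m\|B\|_F^2\qquad\text{for all }B\in\RR^{n\times n},\label{eq:D1}\\
&{1\over2}I\preceq\int g^TA^TAg\,d\nu(g)\preceq2I,\label{eq:D2}
\end{align}
where $\langle g,B\rangle=\tr(g^TB)$. The first condition says that $\nu$ is spread out. In particular, no transformation has weight above $c_0m/n$. The second says that the operators $Ag$ together see every direction. Both involve only $A$ and $G$, so the learner can check them. Our loss is
\begin{equation}
\label{eq:loss}
\ell(v)=\inf_{\nu\ {\rm admissible}}\left(\int\min_{1\le i\le N}\|Agv-y_i\|^2d\nu(g)\right)^{1/2},
\end{equation}
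with $\ell=\infty$ if no measure is admissible. Minimizing over spread-out weights is reminiscent of the distance to a measure of \citet{chazal2011}. Here the weights are placed on the group and the constraints are spectral. The analysis uses the integer
$$
q=\left\lceil C_2{n\over m}\log(nN)\right\rceil,
$$
which is the number of measurements that will replace one clean signal.

\begin{theorem}
\label{thm:loss}
If Assumption~\ref{ap:main} holds, there is an event $\Ecal$ of probability at least $1-\exp(-cm)$ on which
\begin{equation}
\label{eq:sound}
\dist(v,\Xcal)\le2\ell(v)+2\sigma+\tau\qquad\text{for all }v\in\RR^n.
\end{equation}
Suppose also that $\Xcal$ is the support of $\mu$, and that every tube of radius $h$ centered in $\Xcal$ has $\mu$-mass at least $2q/N$. Then, with probability at least $1-\exp(-cm)-1/N$, we have both \eqref{eq:sound} and
\begin{equation}
\label{eq:complete}
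\ell(v)\le2\dist(v,\Xcal)+5h+\sigma+\tau\qquad\text{for all }v\in\RR^n.
\end{equation}
In that case the set $\{v:\ell(v)\le5h+\sigma+\tau\}$ contains $\Xcal$ and is within Hausdorff distance $10h+4\sigma+3\tau$ of it.
\end{theorem}

If tubes of radius $h$ have mass at least $ah^{d_s}$, we can take $h=(2q/(aN))^{1/d_s}$. When $d_s<d$, this is eventually far smaller than the gaps between neighboring measurements in $A\Xcal$.

The main step of the proof is a lower isometry bound that holds simultaneously for all candidates $v$ and all admissible $\nu$ (Proposition~\ref{prop:isometry}). Uniformity in $\nu$ is essential, because the minimizer in \eqref{eq:loss} depends on $A$ and may have only about $n/m$ atoms. We obtain it from Maurey's empirical method, as used for restricted isometries by \citet{rudelson2008}, and the chaining bound of \citet{krahmer2014}.

\section{Impact on Downstream Reconstruction}
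An estimate that is close to $\Xcal$ need not give a good decoder, because $A$ stretches some directions by a factor of about $\sqrt{n/m}$. We therefore also ask that $A$ be stably invertible on the estimate. Call a nonempty compact invariant set $\Zcal\subset\BB$ \emph{feasible} if
\begin{align}
\dist(v,\Zcal)&\le2\ell(v)+2\sigma+\tau&&\text{for all }v\in\RR^n,\label{eq:F1}\\
\|z-z'\|&\le2\|A(z-z')\|+\tau&&\text{for all }z,z'\in\Zcal.\label{eq:F2}
\end{align}
These conditions depend only on $A$, $G$, $\sigma$, $\tau$ and the measurements. Let $\hat\Xcal$ be any feasible set, or $\{0\}$ if there is none, and let $\hat f=f_{\hat\Xcal}$. The next theorem is our main result.

\begin{theorem}
\label{thm:oracle}
Suppose that Assumption~\ref{ap:main} holds and $N\ge q$. With the event $\Ecal$ of Theorem~\ref{thm:loss},
$$
\EE\left[\|\hat f(y)-x\|^2\,\mathbf 1_\Ecal\right]\le C\left(D_{\lfloor N/q\rfloor}(\mu)+\sigma^2+\tau^2+N^{-2}\right).
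$$
The risk $R(\hat f,\mu)$ exceeds the left side by at most $4\exp(-cm)$.
\end{theorem}

Theorem~\ref{thm:oracle} holds for each distribution separately, and the estimator does not use $d_s$. Whatever augmentation gains in $D_M(\mu)$ passes to the self-supervised learner, whether it is a lower dimension or a factor $|G|$.

Exact invariance of $\mu$ is not needed. If $a\mu^\circ\le\mu\le b\mu^\circ$ for an invariant distribution $\mu^\circ$ and $aN\ge2q$, the bound holds with $D_{\lfloor aN/(2q)\rfloor}(\mu^\circ)$ and with $Cb$ in place of $C$. So the poses may follow an unknown law that depends on the signal.

Is the loss of a factor $q$ in the sample size necessary? The following theorem shows that it is, apart from the logarithm.

\begin{theorem}
\label{thm:minimax}
Suppose that \eqref{eq:range} holds, $\sigma=0$, $d_s\ge3$ and $N\ge n/m$. With the infimum taken over all methods that observe only $y_1,\ldots,y_N$,
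$$
{1\over10}\left({n\over mN}\right)^{2/d_s}\le\inf_{\hat f}\sup_{\mu\in\Pcal(d_s)}R(\hat f,\mu)\le C\left({n\log(nN)\over mN}\right)^{2/d_s}.
$$
The lower bound holds for every group and for every fixed operator with $m\le n/4$ rows.
\end{theorem}

In the range \eqref{eq:range}, Theorems~\ref{thm:supervised} and~\ref{thm:minimax} determine the sample complexity. Root mean squared error $\delta$ takes about $\delta^{-d_s}$ clean signals, or about $(n/m)\delta^{-d_s}$ measurement vectors. Up to the logarithm and a constant factor in $\delta$, the two learners need to observe the same number of scalars.

\section{Smooth Signal Manifolds}
On a smooth manifold, nearest neighbors are not optimal. We now show that the gain from smoothness combines with the gain from invariance.

Fix an integer $\beta\ge2$, a dimension $d$ and $L\ge1$. Let $\Mcal$ be the class of nonempty compact invariant sets $\Zcal\subset\BB$ with the following property. For each $z\in\Zcal$ there is a $C^\beta$ diffeomorphism $\Psi$ of $\RR^n$, called a chart at $z$, such that $\Psi(z)=0$, the derivatives of $\Psi$ and $\Psi^{-1}$ of orders $1,\ldots,\beta$ are bounded by $L$, and $\Psi(\Zcal)$ coincides with $\RR^d\times\{0\}$ in the ball of radius $1/L$ around $0$. Every compact invariant $d$-dimensional $C^\beta$ submanifold of $\BB$ without boundary belongs to $\Mcal$ for some $L$. Call $\Zcal$ \emph{stable} if it satisfies \eqref{eq:F2} with $\tau=0$ and
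\begin{equation}
\label{eq:stable}
\dist(v,\Zcal)\le2\max_{g\in G}\dist(Agv,A\Zcal)\qquad\text{for all }v\in\RR^n.
\end{equation}

\begin{theorem}
\label{thm:smooth}
Suppose that $\sigma=0$, and that the support $\Xcal$ of $\mu$ belongs to $\Mcal$ and satisfies Assumption~\ref{ap:main} with $\tau=0$. Suppose that every tube of radius $h\le1$ centered in $\Xcal$ has mass at least $ah^{d_s}$, where $a,d_s>0$. Then the following holds with probability at least $1-\exp(-cm)-1/N$. There is a stable $\Zcal\in\Mcal$ with $y_1,\ldots,y_N\in A\Zcal$, and every such $\Zcal$ satisfies
$$
\sup_{x\in\Xcal}\|f_\Zcal(Ax)-x\|\le C'\left({\log N\over N}\right)^{\beta/d_s},
$$
where $C'$ depends only on $n$, $G$, $\beta$, $L$, $a$ and $d_s$.
\end{theorem}

This is the rate at which a $C^\beta$ manifold of dimension $d_s$ is estimated from fully observed samples \citep{aamari2019}, although $\Xcal$ has dimension $d$ and is seen only through $A$.

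\section{Concluding Remarks}
Invariance plays two roles in equivariant imaging. It reveals the null space of the operator, and it reduces the sample size as data augmentation does. Our results show that one learner can have both, and that the missing ground truth costs a factor $n/m$ in the sample size, up to a logarithm.

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:minimax} is needed. The constant in Theorem~\ref{thm:smooth} does not track $n/m$, and we have not proved a lower bound for that class. Our upper bounds use a Gaussian operator and treat the noise as adversarial. Finally, the loss \eqref{eq:loss} is a semidefinite program when $G$ is finite, but we have no efficient algorithm for finding a feasible set.

\begin{appendices}
\section{Algorithm for Evaluating the Loss}
Let $G$ be finite and let $v$ be a candidate signal. Compute $r_g=\min_i\|Agv-y_i\|^2$ for each $g\in G$. Then $\ell(v)^2$ is the minimum of $\sum_g\nu_gr_g$ over probability vectors $\nu$ such that
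$$
\sum_g\nu_g\,{\rm vec}(g)\,{\rm vec}(g)^T\preceq c_0mI\qquad{\rm and}\qquad{1\over2}I\preceq\sum_g\nu_g\,g^TA^TAg\preceq2I.
$$
For cyclic shifts the vectors ${\rm vec}(g)$ are orthogonal, and the first constraint reduces to $\nu_g\le c_0m/n$.

\section{Proof}
All minimizers below are chosen measurably. We use two propositions, which are proved at the end.

\begin{proposition}
\label{prop:isometry}
Suppose that Assumption~\ref{ap:main} holds. Conditionally on the signals, the following event $\Ecal$ has probability at least $1-\exp(-cm)$, where $c$ does not depend on $C_1$.
\begin{enumerate}
\item[(i)] $\|A\|^2\le9n/m$.
\item[(ii)] ${3\over4}I\preceq\int g^TA^TAg\,dg\preceq{5\over4}I$.
\item[(iii)] $\|s\|\le2\|As\|+\tau$ and $\|As\|\le2\|s\|+\tau$ for all $s\in\Xcal-\Xcal$.
\item[(iv)] For every admissible $\nu$, every $v\in\RR^n$ and every measurable map $g\mapsto x_g\in\Xcal$,
$$
\left(\int\|gv-x_g\|^2d\nu\right)^{1/2}\le2\left(\int\|A(gv-x_g)\|^2d\nu\right)^{1/2}+\tau.
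$$
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{prop:design}
Suppose that $m\ge C_1\kappa$, and fix $A$ satisfying (i) and (ii). Then the Haar measure is admissible. The empirical measure of $q$ independent Haar elements is admissible with probability at least $1-N^{-2}$.
\end{proposition}

We also use the following representation of the sample. Draw independent Haar elements $\gamma_i$, independently of everything else, and put $\bar x_i=\gamma_i^{-1}x_i$. By invariance, $\bar x_i$ has law $\mu$ and is independent of $\gamma_i$. Thus
\begin{equation}
\label{eq:pose}
x_i=\gamma_i\bar x_i,
\end{equation}
where $A$, $x$, the $\bar x_i$ and the $\gamma_i$ are mutually independent.

\subsection{Proof for Theorem~\ref{thm:loss}}
\paragraph{Step 1: lower bound for the loss}
Work on $\Ecal$. Fix $v$ and an admissible $\nu$. Let $i(g)$ minimize $\|Agv-y_i\|$ and put $x_g=x_{i(g)}$. Since $\Xcal$ is invariant, $\|gv-x_g\|\ge\dist(v,\Xcal)$. Also $\|A(gv-x_g)\|\le\min_i\|Agv-y_i\|+\sigma$. We obtain \eqref{eq:sound} by applying (iv) and taking the infimum over $\nu$.

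\paragraph{Step 2: regularity of the loss}
Right translation by an element of $G$ preserves \eqref{eq:D1} and \eqref{eq:D2}, so $\ell$ is $G$-invariant. Replacing $v$ by $v'$ changes $\min_i\|Agv-y_i\|$ by at most $\|Ag(v-v')\|$. By the upper bound in \eqref{eq:D2}, $\ell$ is therefore $\sqrt2$-Lipschitz on $\Ecal$.

\paragraph{Step 3: upper bound for the loss}
Let $z_1,\ldots,z_K$ be a maximal subset of $\Xcal$ with pairwise orbit distances greater than $2h$. The tubes of radius $h$ around these points are disjoint, so $K\le N/2$. By Chernoff's bound, the $j$th tube contains at least $q$ training signals, except with probability $\exp(-q/4)\le N^{-2}$. Membership in a tube depends only on the $\bar x_i$.

Let $i_1,\ldots,i_q$ be the first $q$ indices in the $j$th tube. Choose $\bar g_l\in G$, as a function of $\bar x_{i_l}$, with $\|\bar g_lz_j-\bar x_{i_l}\|\le h$, and put $g_l=\gamma_{i_l}\bar g_l$. Given $A$ and the $\bar x_i$, the $g_l$ are independent Haar elements. By Proposition~\ref{prop:design}, the probability that $\Ecal$ holds and their empirical measure is not admissible is at most $N^{-2}$. Moreover, $\|g_lz_j-x_{i_l}\|\le h$, so (iii) gives $\|Ag_lz_j-y_{i_l}\|\le2h+\tau+\sigma$.

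A union bound shows that, on $\Ecal$ and outside an event of probability $1/N$, we have $\ell(z_j)\le2h+\tau+\sigma$ for every $j$. Each $v$ has orbit distance at most $\dist(v,\Xcal)+2h$ from some $z_j$. Since $2\sqrt2+2\le5$, Step~2 gives \eqref{eq:complete}. The Hausdorff bound follows from \eqref{eq:sound} and \eqref{eq:complete}.

\subsection{Proof for Theorem~\ref{thm:oracle}}
\paragraph{Step 1: error of the decoder}
Let $\Zcal$ be a compact invariant set satisfying \eqref{eq:F2}. For every $z\in\Zcal$ we have $\|A(f_\Zcal(y)-z)\|\le2\|Az-y\|$, and hence
\begin{equation}
\label{eq:pointwise}
\|f_\Zcal(y)-x\|\le\|z-x\|+4\|A(z-x)\|+4\sigma+\tau.
\end{equation}
Fix $\Zcal$ and an operator satisfying (ii), and let $\EE_x$ denote expectation over the test signal. Write $x=\gamma\bar x$ as in \eqref{eq:pose}. Let $\bar z\in\Zcal$ be nearest to $\bar x$, and take $z=\gamma\bar z$. Averaging over $\gamma$ and using (ii) gives $\EE_x\|A(z-x)\|^2\le{5\over4}\EE_x\dist(x,\Zcal)^2$. Therefore
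\begin{equation}
\label{eq:decoder}
\EE_x\|f_\Zcal(y)-x\|^2\le C\left(\EE_x\dist(x,\Zcal)^2+\sigma^2+\tau^2\right).
\end{equation}

\paragraph{Step 2: loss of the test signal}
Let $M=\lfloor N/q\rfloor$, and split the first $qM$ indices into $q$ blocks of size $M$. In block $l$, let $(i_l,\bar g_l)$ minimize $\|\bar gx-\bar x_i\|$, and put $g_l=\gamma_{i_l}\bar g_l$. Given $A$, $x$ and the $\bar x_i$, the $g_l$ are independent Haar elements. Conditions (i) and (ii) depend only on $A$. So, by Proposition~\ref{prop:design}, the probability that $\Ecal$ holds and the empirical measure of the $g_l$ is not admissible is at most $N^{-2}$. When it is admissible,
$$
\ell(x)^2\le{2\over q}\sum_{l=1}^q\|A(g_lx-x_{i_l})\|^2+2\sigma^2.
$$
The vector $g_lx-x_{i_l}$ is independent of $A$, and its norm is the minimum of $\rho(x,x_i)$ over block $l$. Each squared norm in the sum thus has expectation $D_M(\mu)$, and
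\begin{equation}
\label{eq:testloss}
\EE\left[\min\{\ell(x),1\}^2\,\mathbf 1_\Ecal\right]\le2D_M(\mu)+2\sigma^2+N^{-2}.
\end{equation}

\paragraph{Step 3: combining the bounds}
On $\Ecal$, the set $\Xcal$ is feasible by \eqref{eq:sound} and (iii). Hence $\hat\Xcal$ is feasible. As $x\in\BB$ and $\hat\Xcal\subset\BB$, condition \eqref{eq:F1} gives
$$
\dist(x,\hat\Xcal)\le2\min\{\ell(x),1\}+2\sigma+\tau.
$$
We apply \eqref{eq:decoder} conditionally on $A$ and the training sample, and then use \eqref{eq:testloss}. This proves the first claim. Off $\Ecal$ the squared error is at most $4$, which proves the second.

\paragraph{Step 4: nonuniform poses}
We verify the remark after the theorem. Proposition~\ref{prop:isometry} and \eqref{eq:sound} do not use the invariance of $\mu$. If $\mu\ge a\mu^\circ$, each training signal can be generated as a draw from $\mu^\circ$ with probability $a$. There are at least $aN/2$ such draws, except with probability $\exp(-aN/8)\le N^{-2}$. Forming the blocks of Step~2 from these draws proves the bound for a test signal with law $\mu^\circ$. The right side of \eqref{eq:pointwise} does not depend on the test noise, so changing the test law to $\mu\le b\mu^\circ$ costs at most a factor $b$.

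\subsection{Proof for Theorems~\ref{thm:supervised} and~\ref{thm:minimax}}
\paragraph{Step 1: upper bounds}
Let $\mu\in\Pcal(d_s)$ and $0<r\le1$. The support splits into at most $r^{-d_s}$ cells of $\rho$-diameter at most $2r$. A cell of mass $p$ contains $x$ and none of $x_1,\ldots,x_M$ with probability $p(1-p)^M\le1/M$. For $d_s\ge3$, this gives
$$
D_M(\mu)\le\int_0^18r\min\left\{1,{r^{-d_s}\over M}\right\}dr\le12M^{-2/d_s}.
$$
Under \eqref{eq:range}, Assumption~\ref{ap:main} holds with $\Xcal=Gx_1\cup\cdots\cup Gx_N$ and $\tau=1/N$, and $\exp(-cm)\le1/N$ when $C_1$ is large. The supervised upper bound follows from (iii) and \eqref{eq:decoder} with $\Zcal=\Xcal$. The self-supervised upper bound follows from Theorem~\ref{thm:oracle} when $N\ge q$. When $N<q$, it holds because the risk is at most $4$.

\paragraph{Step 2: construction of a prior}
Let $K\ge1$ be an integer and put $h=K^{-1/d_s}$. Draw $\xi_1,\ldots,\xi_K$ independently and uniformly from the unit sphere. Let $\mu_\xi$ be the law of $h\gamma\xi_J$, where $\gamma$ is a Haar element and $J$ is an independent uniform element of $\{1,\ldots,K\}$. Its support is covered by one tube of radius $r$ when $r\ge h$, and by $K\le r^{-d_s}$ tubes when $r<h$. So $\mu_\xi\in\Pcal(d_s)$.

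\paragraph{Step 3: lower bounds}
Write $x=h\gamma\xi_J$ and $x_i=h\gamma_i\xi_{J_i}$. Reveal to the learner all the indices, all the group elements, and $\xi_j$ for $j\ne J$. Given these and $A$, the training and test measurements are equivalent to the projection $P_V\xi_J$. Here $V$ is spanned by the rows of $A\gamma$ and the rows of those $A\gamma_i$ with $J_i=J$.

The vector $\xi_J$ is independent of the revealed variables, and its law is invariant under reflection across $V$. Its conditional mean is therefore $P_V\xi_J$, and the Bayes risk is at least
$$
h^2\,\EE\|\xi_J-P_V\xi_J\|^2=h^2\left(1-{\EE\dim V\over n}\right).
$$
Take $K=\lceil4mN/n\rceil\le5mN/n$. Then $\EE\dim V\le m+mN/K\le n/2$, so the risk is at least $h^2/2\ge(n/(mN))^{2/d_s}/10$.

For a learner that observes clean signals, the same argument applies with $V=\RR^n$ whenever some $J_i$ equals $J$. Taking $K=4N$ gives $\EE\dim V\le m+nN/K\le n/2$, and the risk is at least $N^{-2/d_s}/8$.

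\subsection{Proof for Theorem~\ref{thm:smooth}}
Here $C'$ may change between lines and depends only on the parameters listed in the theorem. The error is at most $2$, so we may assume that $N$ is large. Work on $\Ecal$, where $\|A\|\le3\sqrt n$. By (iii), and by (iv) with the Haar measure, $\Xcal$ is stable. This proves existence.

\paragraph{Step 1: samples near a prescribed pose}
Fix $\eta>0$, which will depend only on $n$, and let $h=(C''\log N/N)^{1/d_s}$. Let $z_1,\ldots,z_K$ be a maximal subset of $\Xcal$ with pairwise orbit distances greater than $h$, so that $K\le a^{-1}(h/2)^{-d_s}$. Let $g_1,\ldots,g_{K'}$ be an $\eta/2$-net of $G$. Every ball of radius $\eta/2$ in $G$ has Haar measure at least $1/K'$. By \eqref{eq:pose}, each set
$$
\{gz:\ z\in\Xcal,\ \|z-z_j\|\le h,\ \|g-g_l\|\le\eta/2\}
$$
has mass at least $ah^{d_s}/K'$. For a large enough constant $C''$, all these sets contain a training signal with probability at least $1-1/N$.

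On this event, for every $x_0\in\Xcal$ and $g_0\in G$, some training signal has the form
\begin{equation}
\label{eq:hit}
gx'\qquad\text{with}\qquad x'\in\Xcal,\quad\|x'-x_0\|\le2h,\quad\|g-g_0\|\le\eta.
\end{equation}
To see this, choose $\bar g\in G$ and $j$ with $\|\bar gx_0-z_j\|\le h$, and then $l$ with $\|g_l-g_0\bar g^{-1}\|\le\eta/2$. A training signal $g'z$ in the corresponding set equals $(g'\bar g)(\bar g^{-1}z)$, which has the required form.

\paragraph{Step 2: the largest gap}
Let $\Zcal$ be as in the theorem. Let $\Delta=\max_{x\in\Xcal}\dist(x,\Zcal)$ be attained at $x_0$. By \eqref{eq:pointwise}, it suffices to prove $\Delta\le C'h^\beta$, and we may assume $\Delta>0$. By \eqref{eq:stable}, some $g_0$ satisfies $\dist(Ag_0x_0,A\Zcal)\ge\Delta/2$. Take $g$ and $x'$ from \eqref{eq:hit}.

Since $\Zcal$ is invariant and fits the data, there is $z'\in\Zcal$ such that $w=z'-x'$ satisfies $Agw=0$. Let $z\in\Zcal$ be nearest to $x'$. Then \eqref{eq:F2} gives $\|z'-z\|\le2\|Ag(x'-z)\|$, so $\|w\|\le(1+2\|A\|)\Delta$. We show in Step~3 that
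\begin{equation}
\label{eq:transport}
\dist(x_0+w,\Zcal)\le C'h\Delta^{1-1/\beta}.
\end{equation}
Given this,
$$
{\Delta\over2}\le\|A(g_0-g)w\|+\|A\|\dist(x_0+w,\Zcal)\le\eta\|A\|(1+2\|A\|)\Delta+C'h\Delta^{1-1/\beta}.
$$
We choose $\eta$ so that the first term is at most $\Delta/4$, and obtain $\Delta\le C'h^\beta$.

\paragraph{Step 3: proof of \eqref{eq:transport}}
The left side is at most $\|x_0-x'\|\le2h$, so we may assume that $\Delta$ is below a small constant. Let $\hat\Psi$ be a chart of $\Zcal$ at $z'$, let $P$ be the projection onto $\RR^d\times\{0\}$, and put
$$
u(v)=v-\hat\Psi^{-1}(P\hat\Psi(v)).
$$
The derivatives of $u$ of orders $1,\ldots,\beta$ are bounded by $C'$. Near $z'$, the point $v-u(v)$ lies in $\Zcal$, and $u$ vanishes on $\Zcal$. Hence $\dist(v,\Zcal)\le\|u(v)\|\le C'\dist(v,\Zcal)$ on a ball of constant radius around $z'$.

Let $\Psi$ be a chart of $\Xcal$ at $x_0$. On a ball of constant radius in $\RR^d$, the function $t\mapsto u(\Psi^{-1}(t,0))$ is bounded by $C'\Delta$, and its $\beta$th derivatives are bounded by $C'$. By the Landau--Kolmogorov inequality, its gradient is at most $C'\Delta^{1-1/\beta}$ on the ball of half the radius. Thus $\|u(x')-u(x_0)\|\le C'h\Delta^{1-1/\beta}$. The bound on second derivatives also gives
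$$
\|u(x_0+w)-u(x'+w)-u(x_0)+u(x')\|\le C'h\|w\|\le C'h\Delta.
$$
Since $u(x'+w)=u(z')=0$, inequality \eqref{eq:transport} follows.

\subsection{Proof for Proposition~\ref{prop:isometry}}
Condition on the signals, and fix a set $\Scal$ that attains $H(\Xcal,\tau)$. Write $A=Z/\sqrt m$ and $Q=A^TA-I$, and put $\delta=1/324$.

\paragraph{Step 1: standard estimates}
With probability at least $1-\exp(-m/2)$ we have $\|Z\|\le\sqrt n+2\sqrt m$, which gives (i). By the chi-square tail bound and a union bound,
\begin{equation}
\label{eq:diag}
\max_{s\in\Scal}|\langle s,Qs\rangle|\le\delta
\end{equation}
except with probability $2\exp(H-m\delta^2/8)$.

\paragraph{Step 2: the Haar average}
The matrix $\Sigma=\int g^TA^TAg\,dg$ commutes with $G$. By Schur's lemma, it has the form $\bigoplus_j\Sigma_j\otimes I$ in the unitary decomposition $\CC^n=\bigoplus_j\CC^{k_j}\otimes\CC^{n_j}$. For a unit vector $u\in\CC^{k_j}$, let $P$ be the orthogonal projection onto $u\otimes\CC^{n_j}$. It commutes with $G$, so
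$$
u^*\Sigma_ju={\tr(\Sigma P)\over n_j}={\tr\left(Z({\rm Re}\,P)Z^T\right)\over mn_j}.
$$
The real symmetric matrix ${\rm Re}\,P$ has trace $n_j$ and eigenvalues in $[0,1]$. Bernstein's inequality gives $\PP(|u^*\Sigma_ju-1|>1/8)\le2\exp(-cmn_j)$. The unit sphere of $\CC^{k_j}$ has a $1/4$-net of size at most $9^{2k_j}\le\exp(5\kappa n_j)$, and $\|\Sigma_j-I\|$ is at most twice the largest deviation on this net. Since $m\ge C_1\kappa$, condition (ii) fails with probability at most $2n\exp(-cm)$.

\paragraph{Step 3: decoupling the cross term}
For $B\in\RR^{n\times n}$, define
$$
\|B\|_\star=\sup_\nu\sup_{\|e\|\le1}\left(\int\max_{s\in\Scal}\langle ge,Bs\rangle^2d\nu(g)\right)^{1/2},
$$
where $\nu$ ranges over all probability measures satisfying \eqref{eq:D1}. This seminorm does not depend on $A$. Our aim is to show that, with high probability,
\begin{equation}
\label{eq:cross}
\|Q\|_\star\le\delta.
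\end{equation}

We start with Gaussian decoupling \citep{arcones1993}. Let $Z'$ be an independent copy of $Z$. The matrices $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$ are independent and standard Gaussian, and $Z^TZ-Z'^TZ'=U^TV+V^TU$. Jensen's inequality gives, for $p\ge1$,
\begin{equation}
\label{eq:decouple}
\left(\EE\|Q\|_\star^p\right)^{1/p}\le{2\over m}\left(\EE\|U^TV\|_\star^p\right)^{1/p}.
\end{equation}

Condition on $V$. Put $\Lambda=\max_{s\in\Scal}\|Vs\|$ and $\Ucal=\{\pm Vs/\Lambda:s\in\Scal\}$. For $g\in G$ and $u\in\Ucal$, define the linear map $F_{g,u}(U)=g^TU^Tu$ from $(\RR^{m\times n},\|\cdot\|_F)$ to $\RR^n$. Its operator norm is at most one. Let $\Fcal$ consist of all maps
$$
F=\int\alpha(g)F_{g,u(g)}\,d\nu(g),
$$
where $\nu$ satisfies \eqref{eq:D1}, the map $u:G\to\Ucal$ is measurable, and $\alpha\ge0$ satisfies $\int\alpha^2d\nu\le1$. By duality in $L^2(\nu)$,
\begin{equation}
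\label{eq:dual}
\|U^TV\|_\star\le\Lambda\sup_{F\in\Fcal}\|F(U)\|.
\end{equation}
Condition \eqref{eq:D1} and the Cauchy--Schwarz inequality give $\|\int\phi(g)g\,d\nu\|_F^2\le c_0m\int\phi^2d\nu$ for every $\phi\in L^2(\nu)$. The map $F$ acts on the $i$th row of $U$ through the matrix $\int\alpha u_ig^Td\nu$. Therefore
\begin{equation}
\label{eq:frob}
\|F\|_F^2=\sum_{i=1}^m\left\|\int\alpha(g)u_i(g)g\,d\nu\right\|_F^2\le c_0m\qquad\text{for all }F\in\Fcal.
\end{equation}

\paragraph{Step 4: entropy of $\Fcal$}
Since $\int\alpha\,d\nu\le1$, each $F\in\Fcal$ is the expectation of a random map that equals either $0$ or some $F_{g,u}$. For $k$ matrices $B_i$ of size $p_1\times p_2$ and norm at most one, independent random signs satisfy $\EE\|\sum_i\pm B_i\|\le\sqrt{2k\log(p_1+p_2)}$ \citep[Theorem~4.1.1]{tropp2015}. By symmetrization, $F$ is thus within $C\sqrt{(\log n)/k}$, in operator norm, of an average of $k$ values of that random map.

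For $4/n\le t\le1$, take $k=\lceil Ct^{-2}\log n\rceil$, so that this distance is at most $t/4$. Rounding each $g$ to a $1/n$-net of $G$ adds at most $t/4$. At most $(2\exp(2H)+1)^k$ averages can arise. So every subset of $\Fcal$ contains a $t$-net whose cardinality has logarithm at most
$$
CHt^{-2}\log n.
$$
This count does not involve $\nu$, which is why the final bound is uniform in $\nu$.

\paragraph{Step 5: chaining}
We use the following consequence of \citet[Theorem~3.1]{krahmer2014} and Dudley's bound. If $\Fcal_0$ is a finite set of linear maps with covering numbers $\Ncal(t)$ in operator norm, and $U$ is standard Gaussian, then
$$
\EE\max_{F\in\Fcal_0}\|F(U)\|\le C\left(\max_{F\in\Fcal_0}\|F\|_F+\int_0^\infty\sqrt{\log\Ncal(t)}\,dt\right).
$$
Let $\Fcal_0\subset\Fcal$ be the net from Step~4 with $t=4/n$. Its diameter is at most $2$, and $\Ncal(t)\le|\Fcal_0|$ for $t<4/n$. The integral is therefore at most $C\sqrt{H\log^3n}$. Passing from $\Fcal_0$ to $\Fcal$ costs at most $(4/n)\EE\|U\|_F\le4$. The supremum is a $1$-Lipschitz function of $U$, so \eqref{eq:frob} and Gaussian concentration give
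$$
\left(\EE_U\sup_{F\in\Fcal}\|F(U)\|^p\right)^{1/p}\le C\left(\sqrt{c_0m}+\sqrt{H\log^3n}+\sqrt p\right).
$$
Gaussian concentration and a union bound also give $(\EE\Lambda^p)^{1/p}\le\sqrt m+C\sqrt{H+p}$.

Take $c_0\le1$, $C_1\ge1/c_0$ and $p=c_0m$, so that $1\le H\log^3n\le p$. By \eqref{eq:decouple} and \eqref{eq:dual}, we have $(\EE\|Q\|_\star^p)^{1/p}\le C\sqrt{c_0}$, where $C$ does not depend on $c_0$. We now fix $c_0$ so that $3C\sqrt{c_0}\le\delta$. By Markov's inequality, \eqref{eq:cross} fails with probability at most $\exp(-c_0m)$. For $C_1$ large, the failure probabilities in Steps~1, 2 and~5 sum to at most $\exp(-cm)$, and $9/m\le\delta$. The rest of the proof is deterministic.

\paragraph{Step 6: from $\Scal$ to all secants}
Let $s\in\Xcal-\Xcal$ and $t=\|s\|+\tau$. Choose a multiple $s'$ of an element of $\Scal$ with $\|s-s'\|\le t/n$. Then $\|s'\|\le2t$, and (i) gives $\|Q(s-s')\|\le9t/m\le\delta t$. By \eqref{eq:diag},
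\begin{equation}
\label{eq:secant}
|\langle s,Qs\rangle|\le|\langle s',Qs'\rangle|+|\langle s+s',Q(s-s')\rangle|\le7\delta t^2.
\end{equation}
Hence $\|As\|$ and $\|s\|$ differ by at most $\sqrt{7\delta}\,t\le t/2$, which proves (iii). For $e\in\RR^n$ and $b_g=\max_{s''\in\Scal}|\langle ge,Qs''\rangle|$, the same approximation gives
\begin{equation}
\label{eq:mixed}
|\langle ge,Qs\rangle|\le(2b_g+\delta\|e\|)\,t.
\end{equation}

\paragraph{Step 7: proof of (iv)}
Let $x_0\in\Xcal$ be nearest to $v$, and put $e=v-x_0$. Write
$$
w_g=gv-x_g=ge+s_g,\qquad s_g=gx_0-x_g\in\Xcal-\Xcal.
$$
Since $\Xcal$ is invariant, $\|w_g\|\ge\|e\|$, and so $\|s_g\|\le2\|w_g\|$. Let $W^2=\int\|w_g\|^2d\nu$, so that $W\ge\|e\|$. There is nothing to prove if $W\le\tau$. Otherwise, $t_g=\|s_g\|+\tau$ has $L^2(\nu)$ norm at most $3W$. We expand
$$
\int\|Aw_g\|^2d\nu=W^2+\int\langle ge,Qge\rangle d\nu+2\int\langle ge,Qs_g\rangle d\nu+\int\langle s_g,Qs_g\rangle d\nu.
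$$
By \eqref{eq:D2}, the first integral on the right is at least $-\|e\|^2/2\ge-W^2/2$. By \eqref{eq:cross}, $b_g$ has $L^2(\nu)$ norm at most $\delta\|e\|$. So \eqref{eq:mixed} bounds the second integral in absolute value by $9\delta W^2$. By \eqref{eq:secant}, the third is at most $63\delta W^2$ in absolute value. Therefore
$$
\int\|Aw_g\|^2d\nu\ge\left({1\over2}-81\delta\right)W^2={W^2\over4},
$$
which proves (iv).

\subsection{Proof for Proposition~\ref{prop:design}}
For $B\in\RR^{n\times n}$, let $B_j$ be the sum of its $k_j$ diagonal blocks of type $j$ in the irreducible decomposition. Schur orthogonality and the Cauchy--Schwarz inequality give
$$
\int\langle g,B\rangle^2dg=\sum_j{\|B_j\|_F^2\over n_j}\le\kappa\|B\|_F^2.
$$
We may take $C_1\ge9/c_0$, so that $\kappa\le c_0m/9$. Together with (ii), this shows that the Haar measure is admissible.

For the empirical measure we use the matrix Chernoff inequalities \citep[Theorem~5.1.1]{tropp2015}. Let $S$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\EE S$. Then the spectrum of $S$ lies in $[2\lambda_-/3,4\lambda_+/3]$, except with probability $2p\exp(-c\lambda_-/b)$. Also, $\PP(\|S\|\ge t)\le p\exp(-t/b)$ for $t\ge9\lambda_+$.

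Apply the first statement to the matrices $g_l^TA^TAg_l$, with $p=n$ and $b=9n/m$. By (ii), $\lambda_-\ge3q/4$ and $\lambda_+\le5q/4$, so this yields \eqref{eq:D2}. Apply the second to ${\rm vec}(g_l)\,{\rm vec}(g_l)^T$, with $p=n^2$, $b=n$, $\lambda_+\le q\kappa$ and $t=c_0mq$. This yields \eqref{eq:D1}. The total failure probability is at most $3n^2\exp(-cqm/n)$, which is at most $N^{-2}$ when $C_2$ is large enough.
\end{appendices}

\end{document}
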